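# A computational threshold for attaining the Cramér–Rao bound in Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the parameters of an Ising model can be estimated in polynomial time with full statistical efficiency. The graph is known and has $p$ vertices and maximum degree $\Delta$. Every parameter is at most $\beta$ in absolute value, and the sample size is a large polynomial in $p$. The maximum likelihood estimate attains the Cramér–Rao bound but is intractable, while local estimates such as pseudolikelihood are tractable but lose efficiency.

We show that the answer changes at the tree uniqueness threshold. If $(\Delta-1)\tanh\beta<1$, a polynomial time estimator attains the bound. If $(\Delta-1)\tanh\beta>1$ then, under the decision linear assumption of cryptography, every polynomial time estimator misses it by a factor of order $p$ in the worst case. Averaging local conditional estimates loses no more than this factor.

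The lower bound holds even if the only unknown parameter is a uniform external field. It also shows that, at low enough temperature, the excess log-loss of any tractable parameter estimate can exceed that of maximum likelihood by any prescribed constant factor.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $p$ vertices, each of degree at most $\Delta$. The Ising model on $G$ is the exponential family

$$P_\theta(x)=\exp\{\langle\theta,F(x)\rangle-\Phi(\theta)\},\qquad x\in\{-1,1\}^V, \tag{1.1}$$

where $F(x)$ lists the spins $x_v$, $v\in V$, and the products $x_vx_w$, $vw\in E$. The parameter consists of fields $\theta_v$ and couplings $\theta_{vw}$, and has dimension $d=p+|E|$. From $N$ independent observations, the maximum likelihood estimate (mle) has asymptotic covariance $I(\theta)^{-1}/N$, where $I(\theta)=\mathrm{Cov}_\theta(F)$. This is the Cramér–Rao bound. The mle depends, however, on the log-partition function $\Phi$, which is hard even to approximate (Sly and Sun, 2014).

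The usual remedy is to replace the likelihood by local conditional likelihoods (Besag, 1975). Local methods recover the parameters, and even the graph, in polynomial time at every temperature (Bresler, 2015; Klivans and Meka, 2017). Their loss of efficiency has been studied since Besag (1977). Liang and Jordan (2008), Liu and Ihler (2012) and Meng et al. (2014) reduce the loss by enlarging the neighbourhoods or by combining the local estimates more carefully. Koehler, Heckett and Risteski (2023) relate the loss of such methods to isoperimetry.

These results concern particular estimators. They leave open whether some other estimator could be both tractable and efficient, a question raised for continuous exponential families by Shah, Shah and Wornell (2021). The hardness theorems of Bresler, Gamarnik and Shah (2014) and Montanari (2015) do not answer it, because they apply to algorithms that see only the sufficient statistics. Risteski and Vuong (2026) obtain a computational phase transition for a different task, that of learning to generate new samples. We know of no computational lower bound on the variance of estimators that see the whole sample from an Ising model with bounded degree and bounded parameters.

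Our first contribution is to answer the question on both sides of

$$\beta_c=\operatorname{artanh}\frac1{\Delta-1}.$$

Suppose that all parameters lie in $[-\beta,\beta]$. The table gives the attainable worst-case ratio of mean square error to the Cramér–Rao bound (Theorems 3.1 and 5.2).

| | $\beta<\beta_c$ | $\beta>\beta_c$ |
|---|---|---|
| Unlimited computation | $1+o(1)$ | $1+o(1)$ |
| Polynomial time | $1+o(1)$ | $\Theta(p)$ |

The upper bounds follow by standard arguments. The main result is the lower bound of order $p$, which is conditional on the decision linear assumption of Boneh, Boyen and Shacham (2004). Some assumption is necessary (Remark 3.1).

Our second contribution is to show that the gap appears in two basic settings. When a single scalar is unknown, the mle can have error of order $1/(p\sqrt N)$ while polynomial time estimators have error of order $1/\sqrt{pN}$ (Theorem 5.1). When all parameters are unknown, the classical excess log-loss $d/(2N)$ is out of reach by any prescribed factor at low enough temperature (Theorem 5.3).

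The statistical mechanism is the one in Theorem 4.1 of Massam and Wang (2015): when the law of some variables is left unrestricted, maximum likelihood reduces to the likelihood conditional on those variables. We build models with two phases, in which almost all the Fisher information lies in the relative frequency of the phases. That frequency also depends on the size of a set that can be recognized and sampled but not counted. For a polynomial time algorithm, the law of the phase then behaves as a nuisance parameter, and only the conditional information can be used.

Section 2 fixes the notation and Section 3 gives the upper bounds. Section 4 constructs the hard models and Section 5 derives the lower bounds. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Relative efficiency

Fix $\Delta\ge3$ and $\beta>0$, and let $\Theta=[-\beta,\beta]^d$. We take $\beta$ rational, which is no restriction since lower bounds pass to larger $\beta$ and upper bounds to smaller $\beta$. The letters $c,C$ denote positive constants that depend only on $\Delta$ and $\beta$. Limits are taken as $p\to\infty$.

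The sample size $N=N(p)$ is always bounded by a polynomial in $p$, of arbitrary degree. Some such bound is needed, since for $N\ge2^p$ the function $\Phi$ can be computed in time polynomial in the size of the data.

**Definition 2.1.** The *inefficiency* of an estimator $\hat\theta$, computed from $G$ and $N$ observations, is

$$R(\hat\theta)=\sup_{G}\ \sup_{\theta\in\Theta}\ \sup_{a\ne0}\ \frac{N\,\mathbb E_\theta\langle a,\hat\theta-\theta\rangle^2}{a^tI(\theta)^{-1}a},$$

where $G$ ranges over the graphs with $p$ vertices and maximum degree at most $\Delta$.

For a vertex $v$, let $\theta^v$ be the subvector formed by its field and its couplings, and let $\varphi_v=(1,(x_w)_{w\sim v})$. The negative conditional loglikelihood of $x_v$ given the other spins is

$$l_v(\theta^v;x)=\log\big(2\cosh\langle\theta^v,\varphi_v\rangle\big)-x_v\langle\theta^v,\varphi_v\rangle .$$

Let $H_v$ be its expected Hessian under $P_\theta$.

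**Lemma 2.1.** *For $\theta\in\Theta$ we have $H_v\succeq c\,\mathrm{Id}$ and $c\,\mathrm{Id}\preceq I(\theta)\preceq d\,\mathrm{Id}$.*

**Proof.** We have $H_v=\mathbb E[\operatorname{sech}^2\langle\theta^v,\varphi_v\rangle\,\varphi_v\varphi_v^t]$. Every pattern of the neighbours of $v$ has probability at least $c$, and $\varphi_v\varphi_v^t$ has mean $\mathrm{Id}$ under the uniform law. This gives the first bound.

If $K$ is an independent set, its spins are independent given the others. Hence

$$\mathrm{Var}\langle a,F\rangle\ge\mathbb E\,\mathrm{Var}\big(\langle a,F\rangle\mid x_{V\setminus K}\big)=\sum_{v\in K}(a^v)^tH_va^v .$$

Summing over the classes of a proper colouring with $\Delta+1$ colours gives the second bound. The third holds because $\|F\|^2=d$. $\square$

We write $\|Y\|_\psi=\inf\{t>0:\mathbb E\,e^{Y^2/t^2}\le2\}$ for the subgaussian norm.

### 2.2 Polynomial estimators and the decision linear assumption

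A *polynomial estimator* is one computed by randomized Boolean circuits of size polynomial in $p$. This includes every randomized polynomial time algorithm.

A bilinear group generator takes a security parameter $\kappa$ and produces, in polynomial time, a cyclic group of prime order $q>2^\kappa$, a generator $\mathsf g$, and a nondegenerate bilinear map from pairs of group elements to a second group of order $q$. Elements have unique encodings of a fixed length. Membership, the group operations and the bilinear map are computable in polynomial time.

For a vector or matrix $y$ over $\mathbb F_q$, write $[y]$ for the array of powers $\mathsf g^{y_{ij}}$. Let

$$U=\begin{pmatrix}\alpha_1&0\\0&\alpha_2\\1&1\end{pmatrix},\qquad \alpha_1,\alpha_2\ \text{independent and uniform in }\mathbb F_q\setminus\{0\},$$

and let $\mathcal U\subset\mathbb F_q^3$ be its column span. The decision linear assumption is the following.

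**(DL)** There is a bilinear group generator for which circuits of size polynomial in $\kappa$, given the group, $[U]$ and $[e]$, have advantage $o(1)$ in deciding whether $e$ is uniform in $\mathcal U$ or uniform in $\mathbb F_q^3\setminus\mathcal U$.

## 3 The efficiency that can be attained

We consider three estimators.

- The mle $\hat\theta^{ML}$ maximizes the likelihood over $[-\beta-1,\beta+1]^d$.
- The local estimate $\hat\theta^{L}$ minimizes each empirical loss $l_v$ with coordinates in $[-\beta-1,\beta+1]$, and then averages the two estimates of each coupling. This is the consensus estimate of Liu and Ihler (2012) and Massam and Wang (2015). It is computable in polynomial time.
- The one-step estimate is
$$\hat\theta^{S}=\bar\theta+I(\bar\theta)^{-1}\big(\bar F-\nabla\Phi(\bar\theta)\big),$$
where $\bar\theta$ is the projection of $\hat\theta^L$ onto $\Theta$ and $\bar F$ is the sample mean of $F$.

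**Theorem 3.1.** *There is an absolute constant $\nu\ge3$ such that the following hold for $N\ge p^\nu$.*

1. *$R(\hat\theta^{ML})=1+o(1)$. Moreover $\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_{\hat\theta^{ML}})=(1+o(1))\,d/(2N)$, uniformly in $G$ and $\theta\in\Theta$.*
2. *$N\,\mathbb E_\theta\langle a,\hat\theta^L-\theta\rangle^2\le C\|a\|^2$ for all $a$ and all $\theta\in\Theta$. Consequently $R(\hat\theta^L)\le Cp$.*
3. *$R(\hat\theta^S)=1+o(1)$. If $\beta<\beta_c$, an approximation of $\hat\theta^S$ with the same property is computable in polynomial time.*

The proof is in the Appendix.

**Remark 3.1.** The condition $\beta<\beta_c$ is used only to approximate $\Phi$. If $\mathrm{NP}\subseteq\mathrm{BPP}$, approximate counting (Stockmeyer, 1983) does this for every $\beta$. An unconditional version of our lower bounds would therefore prove $\mathrm P\ne\mathrm{NP}$.

## 4 Ising models with hidden phase weights

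From now on $\beta>\beta_c$.

### 4.1 Sets whose size is hidden

We need sets whose size cannot be found to a given relative precision, even with the help of uniform samples. We obtain them by counting the accepting proofs in the proof systems of Groth and Sahai (2008) and Groth, Ostrovsky and Sahai (2012).

**Lemma 4.1.** *Assume (DL). For $0\le k\le\kappa$ and $b\in\{0,1\}$ there is a random key, which determines an integer $M$ and a set $\mathcal W$ of bit strings of one length, polynomial in $\kappa$, with the following properties.*

1. *Given the key, one can compute $M$ and decide membership in $\mathcal W$ in polynomial time.*
2. *$|\mathcal W|=(1+b2^{-k})M$.*
3. *Circuits of polynomial size, given the key and polynomially many independent uniform elements of $\mathcal W$, have advantage $o(1)$ in deciding whether $b=0$ or $b=1$.*

This is the only place where (DL) is used.

### 4.2 Ferromagnets that store one bit

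With bounded parameters, no single spin holds a bit reliably. We store each bit in the phase of a large ferromagnet, which we call a *memory*.

**Lemma 4.2.** *For every large $n$ there is a graph on $n$ vertices with maximum degree at most $\Delta$, having at least $cn$ distinguished vertices of degree at most $\Delta-1$, called ports. There are also a random vector $\xi\in\{-1,1\}^n$ and numbers $m_v\in[-1,1]\cap n^{-1}\mathbb Z$ such that the following hold.*

1. *If $\sigma$ is a fair sign independent of $\xi$, then $\sigma\xi$ follows the Ising model on this graph with all couplings equal to $\beta$ and no field.*
2. *$m_v\ge c$ at every port, and $|\sum_vm_v|\ge cn$.*
3. *If $a\in[-1,1]^n$ has at most $j$ nonzero entries, then $\|\langle a,\xi-m\rangle\|_\psi\le C\sqrt j$.*

*In particular, there is a constant $\chi>0$ such that*

$$\mathbb E\Big(\sum_v(\xi_v-m_v)\Big)^2\le\chi n. \tag{4.1}$$

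*If $\Delta\ge4$, any prescribed $\chi>0$ can be achieved by taking $\beta$ large enough, with $\sum_vm_v\ge n/2$ and with a graph of maximum degree $3$.*

Lemmas 4.1 and 4.2 are proved in the Appendix.

### 4.3 The model attached to a key

The encoding of circuits in Markov random fields is standard; see for instance Bogdanov, Mossel and Vadhan (2008). Given a key, take a circuit of AND and NOT gates whose input is a sign $z$ and a bit string. The circuit accepts in two cases:

- $z=1$ and the string belongs to $\mathcal W$;
- $z=-1$ and the string is the binary expansion of an integer in $\{0,\dots,M-1\}$.

By adding idle gates, we make the total number $r$ of inputs and gates a fixed polynomial in $\kappa$, the same for all keys and all $k\le\kappa$, with $r\ge\kappa$. We take $\kappa=\lfloor p^{\epsilon_0}\rfloor$, where $\epsilon_0>0$ is small enough that $r\le p^{1/20}$.

In terms of bits, give the gate $y=y'\wedge y''$ the penalty $y'y''-2yy'-2yy''+3y$. Give the gate $y=\neg y'$ the penalty $(y+y'-1)^2$, and give the output $y$ the penalty $1-y$. Each penalty vanishes when its constraint holds and is at least $1$ otherwise.

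Let $\mathcal E(s)$ be the sum of the penalties, written in terms of signs $s\in\{-1,1\}^r$ with $s_1=z$. Its zero set splits according to $z$ as $\mathcal S=\mathcal S_{1}\cup\mathcal S_{-1}$, and

$$|\mathcal S_{1}|/|\mathcal S_{-1}|=1+b2^{-k}. \tag{4.2}$$

Write

$$-r\,\mathcal E(s)=\text{const}+\sum_iA_is_i+\sum_{i<j}A_{ij}s_is_j .$$

The absolute values of the coefficients $A_i$ and $A_{ij}$ have sum at most $Cr^2$.

We now give each $s_i$ its own memory. Put $L=r^6$. Memories $2,\dots,r$ have $O(r^7)$ vertices each, enough to contain $rL$ ports, so together they have $o(\sqrt p)$ vertices. Memory $1$, which stores $z$, takes all the rest of the $p$ vertices. Let $\mu$ be the sum of the $m_v$ over memory $1$. Then $cp\le|\mu|\le p$, and $\mu$ depends neither on the key nor on $k$.

Using each port at most once, we add two kinds of parameters.

- For each $i$, we choose $L$ ports $v$ of memory $i$ and give them the fields $A_i/(Lm_v)$.
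- For each $i<j$, we match $L$ ports $v$ of memory $i$ with $L$ ports $w$ of memory $j$, with couplings $A_{ij}/(Lm_vm_w)$.

This defines a graph $G$ of maximum degree at most $\Delta$ and a parameter $\theta^0$. The added parameters are $O(r^{-4})$.

Let $u\in\mathbb R^d$ have entries $1$ on the fields and $0$ on the couplings, and let $T=\langle u,F\rangle=\sum_vx_v$. For large $p$ and $|t|\le1/p$, the parameter $\theta^0+tu$ belongs to $\Theta$.

### 4.4 Freeing the weights of the two phases

Let $\xi=(\xi^1,\dots,\xi^r)$ consist of independent vectors given by Lemma 4.2, one for each memory. To a pair $(s,\xi)$ we associate the configuration $x=(s_1\xi^1,\dots,s_r\xi^r)$. Summing over the ports and the matched pairs chosen above, set

$$Y_i=\frac1L\sum_v\frac{\xi_v}{m_v}-1,\qquad Y_{ij}=\frac1L\sum_{vw}\frac{\xi_v\xi_w}{m_vm_w}-1,$$

$$Y=\sum_iA_is_iY_i+\sum_{i<j}A_{ij}s_is_jY_{ij},\qquad Y^*=\sum_i|A_iY_i|+\sum_{i<j}|A_{ij}Y_{ij}| .$$

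The added parameters contribute $\text{const}-r\mathcal E(s)+Y$ to the exponent in (1.1). We have $|Y|\le Y^*$, and $Y^*$ depends only on $\xi$.

Under the *reference law*, $z$ is a fair sign, $s$ is uniform on $\mathcal S_z$, and $\xi$ is independent of both. For $\lambda\in[1,2]$ and $|t|\le1/p$, let $Q_{\lambda,t}$ be the law whose density with respect to the reference law is proportional to

$$\lambda^{z/2}\,e^{Y+tT}\,\mathbf 1\{Y^*\le1\}. \tag{4.3}$$

The extra parameter $\lambda$ changes the law of the phase $z$ and leaves the conditional law given $z$ unchanged.

**Lemma 4.3.** *There are absolute constants $c_0,C_0>0$ such that the following hold for large $p$, for every key, every $\lambda\in[1,2]$ and every $|t|\le1/p$.*

1. *$P_{\theta^0+tu}$ is within $Ce^{-cr}$, in total variation, of the law of $x$ under $Q_{1+b2^{-k},\,t}$.*
2. *Under $Q_{\lambda,t}$ we have $\mathbb E(T-\mu z)^2\le C_0\chi p$.*
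3. *Under $P_{\theta^0+tu}$ we have $\mathrm{Var}(T)\ge c_0\mu^2$.*

The proof is in the Appendix. Parts 2 and 3 say that the Fisher information for $t$ is of order $p^2$, and that it falls to $O(p)$ when we condition on the phase.

## 5 Lower bounds for polynomial estimators

### 5.1 One unknown parameter

**Theorem 5.1.** *Assume (DL), and let $\beta>\beta_c$ and $N\ge p^3$. Let $\hat t$ be a polynomial estimator that receives $G$, $\theta^0$ and $N$ observations from $P_{\theta^0+tu}$. For every large $p$ there are $G$, $\theta^0$ and $t$, with $\theta^0$ and $\theta^0+tu$ in $\Theta$, such that*

$$\mathrm{Var}(T)\ge cp^2\qquad\text{and}\qquad \mathbb P\Big(|\hat t-t|\ge\frac c{\sqrt{Np}}\Big)\ge\frac13 .$$

**Proof.** Set

$$\delta_0=\frac1{10\sqrt{C_0\chi Np}},$$

so that $p\delta_0\to0$. Let $k$ be the least nonnegative integer with $\log(1+2^{-k})\le2|\mu|\delta_0$, and put

$$\lambda=1+2^{-k},\qquad\delta=\frac{\log\lambda}{2\mu}.$$

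We have $k=O(\log p)$, so $1\le k\le\kappa$ for large $p$. The minimality of $k$ and the inequality $\log(1+y/2)\ge\frac12\log(1+y)$ give $\delta_0/2\le|\delta|\le\delta_0$.

We use two kinds of instances: keys with $b=1$ together with $t=0$, and keys with $b=0$ together with $t=\delta$. By Lemma 4.3, all of them have $\mathrm{Var}(T)\ge c_0\mu^2$. We shall show that, for every large $p$, one of them satisfies

$$\mathbb P\big(|\hat t-t|\ge\delta_0/4\big)\ge1/3. \tag{5.1}$$

*A change of field is close to a change of phase weights.* Fix a key and let $W=T-\mu z$. By (4.3), the density of $Q_{1,\delta}$ with respect to $Q_{\lambda,0}$ is proportional to $e^{\delta W}$, and $|\delta W|\le2$. Taking expectations under $Q_{\lambda,0}$,

$$\mathrm{KL}(Q_{\lambda,0}\|Q_{1,\delta})=\log\mathbb Ee^{\delta W}-\delta\,\mathbb EW\le\mathbb E\big(e^{\delta W}-1-\delta W\big)\le2\delta^2C_0\chi p\le\frac1{50N}.$$

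By Pinsker's inequality, the $N$-fold products of these two laws are within $1/10$ in total variation. Since $Ne^{-cr}\to0$, Lemma 4.3 shows that a sample of $N$ configurations from $Q_{\lambda,0}$ is

- within $o(1)$ of a sample from $P_{\theta^0}$, if $b=1$;
- within $1/10+o(1)$ of a sample from $P_{\theta^0+\delta u}$, if $b=0$.

*The law $Q_{\lambda,0}$ can be simulated without knowing $b$.* Suppose we have the key, a supply of uniform elements of $\mathcal W$, and a supply of independent copies of $\xi$. Draw $z=1$ with probability $\lambda/(1+\lambda)$ and $z=-1$ otherwise. Take a new element of $\mathcal W$ if $z=1$, and a uniform integer below $M$ if $z=-1$. Evaluating the circuit gives a uniform $s\in\mathcal S_z$.

Now take a new $\xi$ and accept $(s,\xi)$ with probability $e^{Y-1}\mathbf 1\{Y^*\le1\}$. An accepted pair has law $Q_{\lambda,0}$. By (7.4) below, the acceptance rate is at least $e^{-2}/2$, so $pN$ proposals yield $N$ observations with probability $1-o(1)$. Carrying out the random choices with exponentially small numerical error changes the law of the sample by $o(1)$.

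*An accurate estimator would reveal $b$.* Suppose that (5.1) fails on all our instances for infinitely many $p$. Given the key, compute $\theta^0$, simulate $N$ observations as above, compute $\hat t$, and answer "$b=0$" when $|\hat t|\ge\delta_0/4$. This answer has probability at most $1/3+o(1)$ if $b=1$, and at least $2/3-1/10-o(1)$ if $b=0$. The advantage exceeds $1/5$.

The memories, the numbers $m_v$, the integer $k$ and the threshold depend only on $p$, so they can be built into a circuit. The copies of $\xi$ are independent of $b$, of the key and of the elements of $\mathcal W$. By averaging, they can be fixed at values that preserve the advantage. We obtain circuits of size polynomial in $\kappa$ that contradict Lemma 4.1. $\square$

**Remark 5.1.** On these instances the Cramér–Rao bound is $1/(N\,\mathrm{Var}\,T)\le C/(Np^2)$. By Lemma 7.1, the mle of $t$ over $[-2\beta-1,2\beta+1]$ attains it when $N$ is a large enough power of $p$. The average of the local estimates $\hat\theta^L_v-\theta^0_v$ has mean square error at most $C/(Np)$ by Theorem 3.1. On this family, it is therefore optimal among polynomial estimators up to a constant factor.

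### 5.2 All parameters unknown

**Theorem 5.2.** *Assume (DL), and let $\beta>\beta_c$ and $N\ge p^3$. Every polynomial estimator $\hat\theta$ satisfies $R(\hat\theta)\ge cp$ for all large $p$.*

Together with Theorem 3.1, this establishes the table in the Introduction. The inefficiency $R$ refers to the worst linear contrast. The next result concerns the overall quality of the fitted model.

**Theorem 5.3.** *Assume (DL), and let $\Delta\ge4$ and $N\ge p^3$. For every $K>0$ there is a $\beta$ with the following property. For every polynomial estimator $\hat\theta$ and every large $p$, there are $G$ and $\theta\in\Theta$ such that*

$$\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_{\hat\theta})\ge K\,\frac d{2N}.$$

Both theorems are proved in the Appendix.

## 6 Conclusion

For Ising models of bounded degree and bounded parameters, consistent estimation is tractable at every temperature. Under (DL), efficient estimation is not. It is tractable below the uniqueness threshold, while above that threshold every polynomial estimator loses a factor of order $p$ in the worst case. The simplest local conditional estimate already achieves this order, so larger neighbourhoods, better weights and Monte Carlo corrections cannot improve it in polynomial time.

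Our lower bounds concern the worst case and do not exclude efficient estimators on particular graphs. We have not treated the critical value $\beta=\beta_c$, and we do not know whether (DL) can be replaced by $\mathrm{NP}\ne\mathrm{RP}$.

## 7 Appendix

### 7.1 Proof of Theorem 3.1

We use a quantitative form of the usual expansion of a convex M-estimate.

**Lemma 7.1.** *Let $B\ge1$, and let $\mathcal K$ be a compact convex set of diameter at most $B$ that contains the unit ball around $\theta$. Let $l(\cdot\,;x)$ be convex on $\mathcal K$, with a Hessian that is $B$-Lipschitz in operator norm. Suppose that, at $\theta$:*

- *the gradient has mean zero and norm at most $B$;*
- *the Hessian has Frobenius norm at most $B$ and mean $H\succeq B^{-1}\mathrm{Id}$.*

*Let $\hat\theta$ minimize the empirical loss over $\mathcal K$, and let $g$ be the empirical gradient at $\theta$. Then*

$$\mathbb E\|\hat\theta-\theta\|^4+\mathbb E\|\hat\theta-\theta+H^{-1}g\|^2\le(2B)^{O(1)}/N^2,$$

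*with an absolute exponent.*

**Proof.** Let $D$ be the Frobenius distance between $H$ and the empirical Hessian at $\theta$.

Suppose first that $\|g\|+D<1/(16B^3)$. On the ball of radius $1/(4B^2)$ around $\theta$, the empirical Hessian is at least $(2B)^{-1}\mathrm{Id}$. The empirical loss is then larger on the boundary of this ball than at its centre. So $\hat\theta$ is an interior critical point, and $\|\hat\theta-\theta\|\le2B\|g\|$. Expanding the gradient gives

$$\|\hat\theta-\theta+H^{-1}g\|\le B\big(D\|\hat\theta-\theta\|+B\|\hat\theta-\theta\|^2\big).$$

If instead $\|g\|+D\ge1/(16B^3)$, we use $\|\hat\theta-\theta\|\le B$ and $\|H^{-1}g\|\le B^2$. In both cases,

$$\|\hat\theta-\theta\|\le16B^4(\|g\|+D),\qquad\|\hat\theta-\theta+H^{-1}g\|\le512B^8(\|g\|+D)^2 .$$

Finally, the norm of the mean of $N$ independent centred vectors, each of norm at most $2B$, has fourth moment at most $3(2B)^4/N^2$. This bounds $\mathbb E\|g\|^4$ and $\mathbb ED^4$. $\square$

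*Part 1.* The third derivatives of $\Phi$ in unit directions are at most $8d^{3/2}$. By Lemma 2.1, Lemma 7.1 applies to the likelihood with $B=Cp^{3/2}$. It gives

$$\hat\theta^{ML}-\theta=I(\theta)^{-1}\big(\bar F-\nabla\Phi(\theta)\big)+\rho,\qquad\mathbb E\|\rho\|^2\le Cp^{O(1)}/N^2. \tag{7.1}$$

The first term has mean zero and covariance $I(\theta)^{-1}/N$. Since $\|a\|^2\le d\,a^tI(\theta)^{-1}a$, the remainder is negligible in every contrast when $\nu$ is large.

For the log-loss, use $\mathrm{KL}(P_\theta\|P_{\theta+y})=\frac12y^tI(\theta)y+O(d^{3/2}\|y\|^3)$, together with (7.1) and the fourth moment bound of Lemma 7.1.

*Part 2.* Lemma 7.1 applies to each $l_v$ with $B=C$. Therefore $\langle a,\hat\theta^L-\theta\rangle$ is the sample mean of a function $\sum_vf_v(x)$, plus a remainder of mean square at most $Cp\|a\|^2/N^2$. Here $f_v$ is a linear combination of the entries of $\nabla l_v$.

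The function $f_v$ depends only on $x_v$ and the neighbouring spins, is bounded by $C\|a^v\|$, and has mean zero given the spins other than $x_v$. It follows that $f_v$ and $f_w$ are uncorrelated unless $v=w$ or $v\sim w$. Hence $\mathrm{Var}(\sum_vf_v)\le C\|a\|^2$, which proves the first claim. The second follows from $\|a\|^2\le d\,a^tI(\theta)^{-1}a$.

*Part 3.* Expanding $\nabla\Phi(\theta)$ around $\bar\theta$ and using Lemma 2.1, we find that $\hat\theta^S$ has the expansion in (7.1), with

$$\|\rho\|\le Cp^{3/2}\big(\|\bar\theta-\theta\|^2+\|\bar F-\nabla\Phi(\theta)\|^2\big).$$

The fourth moment bounds above give $\mathbb E\|\rho\|^2\le Cp^{O(1)}/N^2$. We conclude as in Part 1. A further numerical error of norm $1/N$ is harmless.

Fix $\beta'\in(\beta,\beta_c)$. For maximum degree $\Delta$, couplings in $[-\beta',\beta']$ and arbitrary fields, $\Phi$ can be computed within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. This is due to Zhang, Liang and Bai (2011), using the method of Weitz (2006). Since the third derivatives of $\Phi$ are polynomially bounded, finite differences give $\nabla\Phi(\bar\theta)$ and $I(\bar\theta)$ to any inverse polynomial accuracy. As $I(\bar\theta)\succeq c\,\mathrm{Id}$, we obtain $\hat\theta^S$ within $1/N$ in polynomial time. $\square$

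### 7.2 Proof of Lemma 4.1

Let $\phi$ be a nonzero row vector with $\phi U=0$. A *certificate* for a pair $y,y'\in\mathbb F_q^3$ is a pair of matrices $\Pi\in\mathbb F_q^{2\times3}$, $\Pi'\in\mathbb F_q^{3\times2}$ such that

$$y\,y'^{\,t}=U\Pi+\Pi'U^t. \tag{7.2}$$

Complete the columns of $U$ to a basis. In this basis one sees that the right side of (7.2) ranges over the $8$-dimensional space of matrices $Z$ with $\phi Z\phi^t=0$. Its kernel therefore has dimension $4$, and consists of the pairs $(\Omega U^t,-U\Omega)$ with $\Omega\in\mathbb F_q^{2\times2}$. Thus $(y,y')$ has exactly $q^4$ certificates if $(\phi y)(\phi y')=0$, and none otherwise.

The bilinear map allows us to check (7.2) from $[U],[y],[y'],[\Pi],[\Pi']$.

If we know a vector $\omega$ with $y=U\omega$, we can produce the encoding of a uniform certificate from $[U]$ and $[y']$. We draw $\Omega$ uniformly and take $\Pi=\omega y'^{\,t}+\Omega U^t$ and $\Pi'=-U\Omega$. If instead we know $\omega$ with $y'=U\omega$, we take $\Pi=\Omega U^t$ and $\Pi'=y\omega^t-U\Omega$.

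*The set.* Draw $e$ uniformly outside $\mathcal U$, and scale $\phi$ so that $\phi e=1$. Let $f=be+U\omega_*$ with $\omega_*$ uniform in $\mathbb F_q^2$. The key consists of the group, $k$, $[U]$, $[e]$ and $[f]$. An element of $\mathcal W$ is the encoding of vectors $y_0,\dots,y_k$, together with a certificate for each of the $2k+1$ pairs

$$(y_0,\,y_0-f),\qquad(y_i,\,y_i-e),\qquad(y_0,\,y_i),\qquad i=1,\dots,k.$$

Membership can be decided from the key.

Put $\gamma_i=\phi y_i$. The certificates exist exactly when

$$\gamma_0\in\{0,b\},\qquad\gamma_i\in\{0,1\},\qquad\gamma_0\gamma_i=0,\qquad i=1,\dots,k. \tag{7.3}$$

This system has $2^k+b$ solutions. Each solution gives $q^{2(k+1)}$ choices of vectors and $q^{4(2k+1)}$ choices of certificates. Properties 1 and 2 follow, with $M=2^kq^{10k+6}$.

*The sampler.* Knowing $b$ and $\omega_*$, draw a uniform solution of (7.3) and independent uniform vectors $\omega_i$, and set $y_i=\gamma_ie+U\omega_i$. In each of the $2k+1$ pairs, one vector has the form $U\omega$ with $\omega$ known. We can therefore add uniform certificates, and the result is uniform on $\mathcal W$. Both the key and the samples are computed from $[U]$ and $[e]$, without knowledge of $U$ or $e$.

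*Indistinguishability.* Run the same procedure with $e$ uniform in $\mathcal U$. Then $f$ and all the $y_i$ are independent and uniform in $\mathcal U$, and the certificates are uniform given these vectors. The joint law of the key and the samples does not depend on $b$. By (DL), for each value of $b$, the true joint law is indistinguishable from this common law. This proves property 3. $\square$

### 7.3 Proof of Lemma 4.2

We use three known results.

**(i) Phase gadgets** (Sly, 2010; Sly and Sun, 2014; Galanis, Štefankovič and Vigoda, 2016). For $\beta>\beta_c$ there is $m_*\in(0,1)$ with the following property. For every $\varepsilon>0$ and every number of terminals, there is a finite graph of maximum degree at most $\Delta$, whose terminals have degree at most $\Delta-1$, and a phase $\sigma\in\{-1,1\}$ determined by its spins. Under the Ising model with couplings $\beta$ and no field, the law of the terminal spins $\tau$ given $\sigma$ has density in $[1-\varepsilon,1+\varepsilon]$ with respect to the law of independent spins of mean $\sigma m_*$.

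The references treat the antiferromagnet on a bipartite graph, and reversing the spins on one side gives the statement above. We replace $(x,\sigma)$ by $(-x,-\sigma)$ with probability $1/2$. This makes the joint law symmetric, and preserves both the law of $x$ and the density bounds.

**(ii) Expanders** (Bollobás, 1988). There is an absolute $h>0$ such that, for every large even order, some $3$-regular graph $\Gamma$ satisfies $|\partial D|\ge h|D|$ for all vertex sets with $|D|\le|\Gamma|/2$. Here $\partial D$ is the set of edges leaving $D$.

**(iii) Cluster expansion** (Kotecký and Preiss, 1986). Give each connected vertex set $\gamma$ of $\Gamma$ a complex weight $w(\gamma)$. Let $Z$ be the sum of $\prod w(\gamma)$ over all families of disjoint, pairwise nonadjacent such sets. For every $\alpha>0$ there is $\zeta>0$ such that, on the domain $|w(\gamma)|\le\zeta^{|\gamma|}$, the function $Z$ has an analytic logarithm. Within this domain, changing only the weights of sets that meet $j$ given vertices changes $\log Z$ by at most $2\alpha j$.

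To obtain this form, note that at most $(3\mathrm e)^i$ connected sets of size $i$ contain a given vertex. For small $\zeta$, the Kotecký–Preiss condition therefore holds with the function $\alpha|\gamma|$, and the clusters through any one vertex contribute at most $\alpha$ in absolute value. Our use of this expansion on an expander follows Jenssen, Keevash and Perkins (2020).

*Construction.* Fix $\alpha$ with $(1+m_*)e^{-2\alpha}\ge1+m_*/2$, and take $\zeta$ from (iii). Let

$$\eta=\frac{1-m_*^2\tanh\beta}{1+m_*^2\tanh\beta}<1 .$$

Choose $\varepsilon>0$ and an integer $\ell$ with $4\varepsilon+\eta^{h\ell}\le\zeta/2$, and fix a gadget with accuracy $\varepsilon$ and $3\ell+1$ terminals. Place a copy of it at each vertex of $\Gamma$. For each edge of $\Gamma$, match $\ell$ terminals of one copy with $\ell$ terminals of the other. We call these edges links and give them coupling $\beta$. The remaining terminal of each copy is a port.

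Take independent pairs $(x^i,\sigma_i)$ on the copies and weight their joint law by the link factors. The marginal law of $x$ is the Ising model on the whole graph.

Call a sign $\sigma$ *admissible* if every connected component of $\{i:\sigma_i=-\sigma\}$ has at most $|\Gamma|/2$ vertices. At least one sign is admissible. Choose $\sigma$ uniformly among the admissible signs, and put $\xi=\sigma x$. By symmetry, $\sigma$ is fair and independent of $\xi$, which proves property 1.

Let $\widetilde P$ be the law of $x$ given that $+1$ is admissible, and let $m_v=\widetilde{\mathbb E}x_v$. The law of $\xi$ is that of $x$ given $\sigma=1$, so it is at most $2\widetilde P$.

*Expansion.* For a complex vector $a$, define $1+f_i(\sigma_i,\tau_i)$ as the density in (i) multiplied by $\mathbb E(e^{\langle a^i,x^i\rangle}\mid\sigma_i,\tau_i)$. The gadget has constant size, so there is a constant $t_0>0$ such that $|f_i|\le2\varepsilon$ whenever $\|a\|_\infty\le t_0$. We have $\widetilde{\mathbb E}e^{\langle a,x\rangle}=Z(a)/Z(0)$, where

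$$Z(a)=\sum_{D}\mathbb E_D\Big[\prod_i(1+f_i)\prod_{\text{links }vw}\frac{1+\tau_v\tau_w\tanh\beta}{1+m_*^2\tanh\beta}\Big].$$

The sum is over the sets $D=\{i:\sigma_i=-1\}$ for which $+1$ is admissible. Under $\mathbb E_D$ the terminals are independent, and those of copy $i$ have mean $\sigma_im_*$. Each link factor is positive. Its mean is $1$ if the two copies have the same phase, and $\eta$ otherwise.

Expand $\prod_i(1+f_i)$ as the sum of $\prod_{i\in\Lambda}f_i$ over all sets $\Lambda$. By independence, the term indexed by $(D,\Lambda)$ factorizes over the connected components of $D\cup\Lambda$, and so does the admissibility condition. Thus $Z(a)$ has the form in (iii). Applying (ii) to each component of $D$ gives $|\partial D|\ge h|D|$, and therefore

$$|w(\gamma)|\le\sum_{D\cup\Lambda=\gamma}(2\varepsilon)^{|\Lambda|}\eta^{h\ell|D|}\le(4\varepsilon+\eta^{h\ell})^{|\gamma|}\le(\zeta/2)^{|\gamma|}.$$

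*Property 3.* Let $a\in[-1,1]^n$ have at most $j$ nonzero entries. By (iii), the function $\Psi(t)=\log Z(ta)-\log Z(0)$ is analytic and bounded by $2\alpha j$ on the disc $|t|\le t_0$. Its derivative at $0$ is $\langle a,m\rangle$. Cauchy's estimates give, for real $|t|\le t_0/2$,

$$\log\widetilde{\mathbb E}\,e^{t\langle a,x-m\rangle}\le4\alpha j\,t^2/t_0^2 .$$

For $|t|>t_0/2$, the left side is at most $2j|t|\le4jt^2/t_0$. So $\langle a,x-m\rangle$ has subgaussian norm at most $C\sqrt j$ under $\widetilde P$. The same holds for $\xi$, whose law is at most $2\widetilde P$.

*Property 2.* For a port $v$, insert the factor $(1+\tau_v)/(1+m_*)\in[0,2]$ into $Z(0)$. This factor averages to $1$ when the copy containing $v$ lies outside $D\cup\Lambda$. It therefore changes only the weights of sets containing that copy, and these remain at most $\zeta^{|\gamma|}$ in absolute value. By (iii), $1+m_v\ge(1+m_*)e^{-2\alpha}$, so $m_v\ge m_*/2$.

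By Griffiths' inequality, $\mathbb E\,\xi_v\xi_w=\mathbb E\,x_vx_w\ge0$ for all $v,w$. The sum of all the $\xi_v$ therefore has second moment at least that of the sum over the ports. Together with property 3, this gives

$$\Big|\sum_vm_v\Big|\ge\sum_{\text{ports }v}m_v-C\sqrt n\ge cn .$$

To reach exactly $n$ vertices, add a bounded number of isolated vertices with $m_v=0$. Then round each $m_v$ to $n^{-1}\mathbb Z$. These operations change $\langle a,\xi-m\rangle$ by at most a constant, so they preserve all three properties.

*Large $\beta$.* When $\Delta\ge4$, use $\Gamma$ itself as the memory, with $\sigma_i=x_i$ and with every vertex a port. Define $\xi$, $\widetilde P$ and $m_v$ as before. Now $\widetilde{\mathbb E}e^{\langle a,x\rangle}=e^{\sum_va_v}Z(a)/Z(0)$, with weights

$$w(\gamma)=\exp\Big\{-2\beta|\partial\gamma|-2\sum_{v\in\gamma}a_v\Big\}\,\mathbf 1\{|\gamma|\le|\Gamma|/2\}.$$

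For any prescribed $\alpha$, these weights lie in the domain of (iii) for all complex $a$ with $\|a\|_\infty\le1$, once $\beta$ is large. Cauchy's estimates on the unit disc give property 3. They also show that $m_v\ge1-2\alpha$, and that $\sum_vx_v$ has variance at most $4\alpha n$ under $\widetilde P$. After padding and rounding, (4.1) holds with $\chi=9\alpha$ for large $n$. Taking $\alpha$ small completes the proof. $\square$

### 7.4 Proof of Lemma 4.3

By Lemma 4.2, $\|Y_i\|_\psi\le C/\sqrt L$. For a pair of memories, write

$$Y_{ij}=\frac1L\sum_{vw}\frac{\xi_w}{m_vm_w}(\xi_v-m_v)+\frac1L\sum_{vw}\frac{\xi_w-m_w}{m_w}.$$

Conditioning on $\xi^j$ in the first sum gives $\|Y_{ij}\|_\psi\le C/\sqrt L$. By the triangle inequality, $\|Y^*\|_\psi\le Cr^2/\sqrt L=C/r$. Hence

$$\mathbb E\big[e^{Y^*}\mathbf 1\{Y^*>1\}\big]\le Ce^{-cr^2}. \tag{7.4}$$

*Part 1.* Take $s$ uniform on $\{-1,1\}^r$ and independent of $\xi$, and weight their joint law by $\exp\{-r\mathcal E(s)+Y+tT\}$. By property 1 of Lemma 4.2, the configuration $x$ then has law exactly $P_{\theta^0+tu}$. By (4.2), conditioning on the event $\{s\in\mathcal S,\ Y^*\le1\}$ gives $Q_{1+b2^{-k},\,t}$.

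We compare unnormalized weights, omitting the common factor $2^{-r}$ and using $|tT|\le1$. The event has weight at least $e^{-2}|\mathcal S|/2$. By (7.4), its complement has weight at most

$$C\,2^re^{-r}+C\,|\mathcal S|\,e^{-cr^2}.$$

Since $|\mathcal S|\ge1$, the complement has probability at most $Ce^{-cr}$.

*Part 2.* We have

$$T-\mu z=z\sum_v(\xi^1_v-m_v)+o(\sqrt p),$$

where the sum is over memory $1$ and the last term accounts for the other memories. By (4.1), the second moment of this variable under the reference law is at most $3\chi p$ for large $p$. By (4.3) and (7.4), the density of $Q_{\lambda,t}$ is bounded above by an absolute constant. This proves Part 2.

*Part 3.* On $\{Y^*\le1\}$, the density of $Q_{\lambda,t}$ is also bounded below by an absolute constant. Under the reference law, this event is independent of $z$ and has probability $1-o(1)$. So, under $Q_{\lambda,t}$, both values of $z$ have probability bounded below by an absolute constant.

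The standard deviation of $T$ is at least $|\mu|\sqrt{\mathrm{Var}\,z}-\sqrt{C_0\chi p}$, and $|\mu|\ge cp$. This gives the variance bound under $Q_{\lambda,t}$. Since $|T|\le p$, Part 1 transfers it to $P_{\theta^0+tu}$. $\square$

### 7.5 Proof of Theorems 5.2 and 5.3

We turn $\hat\theta$ into an estimator of $t$. Let $\hat a$ be the empirical covariance of $F$ and $T$ divided by the empirical variance of $T$, and set

$$\hat t=\langle\hat a,\hat\theta-\theta^0\rangle,$$

with $\hat t=0$ if that variance vanishes. This is a polynomial estimator. Take an instance that satisfies (5.1), and write

$$\theta=\theta^0+tu,\qquad y=\hat\theta-\theta,\qquad a=\frac{I(\theta)u}{\mathrm{Var}\,T}.$$

Then $a^tI(\theta)^{-1}a=1/\mathrm{Var}\,T$.

The numerator and denominator of $\hat a$ have root mean square errors $O(p^{3/2}/\sqrt N)$ and $O(p^2/\sqrt N)$. Since $\mathrm{Var}\,T\ge cp^2$ and $\|I(\theta)u\|\le Cp^{3/2}$, Chebyshev's inequality gives $\|\hat a-a\|\le N^{-1/2}$ with probability $1-o(1)$.

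Whenever $\hat a$ is defined we have $\langle\hat a,u\rangle=1$, so $\hat t-t=\langle\hat a,y\rangle$. By (5.1), with probability at least $1/4$,

$$|\langle a,y\rangle|\ge\delta_0/8\qquad\text{or}\qquad\|y\|\ge\sqrt N\,\delta_0/8\ge c/\sqrt p. \tag{7.5}$$

*Theorem 5.2.* One of the two events in (7.5) has probability at least $1/8$. If it is the first, then

$$R(\hat\theta)\ge\frac{N\delta_0^2\,\mathrm{Var}\,T}{512}\ge cp .$$

If it is the second, we apply Definition 2.1 to the coordinate vectors and use Lemma 2.1 to get

$$R(\hat\theta)\ge\frac{N\,\mathbb E\|y\|^2}{\operatorname{tr}I(\theta)^{-1}}\ge\frac{cN}{p^2}\ge cp .$$

*Theorem 5.3.* Use the memories from the last statement of Lemma 4.2, so that $\mu\ge p/4$ and $d\le3p$.

If $\|y\|\le1/(4\sqrt d)$, then $P_{\theta+sy}\ge P_\theta/2$ for $0\le s\le1$, and so

$$\mathrm{KL}(P_\theta\|P_{\theta+y})=\int_0^1(1-s)\,\mathrm{Var}_{\theta+sy}\langle y,F\rangle\,ds\ge\tfrac14\,y^tI(\theta)y .$$

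The divergence increases along rays from $\theta$. For every $y$, it is therefore at least $\frac14\min\{y^tI(\theta)y,\ c/p\}$.

In the first case of (7.5), the Cauchy–Schwarz inequality gives

$$y^tI(\theta)y\ge\langle a,y\rangle^2\,\mathrm{Var}\,T\ge c_0\mu^2\delta_0^2/64 .$$

In the second case, $y^tI(\theta)y\ge c/p$. Since $\mu^2\delta_0^2=O(p/N)=o(1/p)$, we obtain for large $p$

$$\mathbb E_\theta\,\mathrm{KL}(P_\theta\|P_{\hat\theta})\ge\frac{c_0\mu^2\delta_0^2}{1024}\ge\frac{c_1}{\chi}\cdot\frac d{2N},$$

where $c_1>0$ is absolute. It remains to take $\beta$ large enough that $\chi\le c_1/K$. $\square$
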